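# An Elementary Analysis of False Selection in Tail-Index-Based Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given finitely many alternatives with heavy-tailed losses, we study the probability that comparing their estimated tail indices selects the wrong one. The main theorem of Ahn and Kim (2025) gives the decay rate of this probability in closed form. We derive their formula from the definition of regular variation, Markov's inequality, and the gamma density, without any large deviations theorem. The formula holds for the order-statistic thresholds that they suggest. For deterministic thresholds it holds conditionally on the exceedance counts, which is the statement their proof addresses. We show that it is false without this conditioning, and we obtain the correct rate from the same estimate.

## 1. Introduction

A decision maker comparing simulated systems may care most about rare and very large losses. When the losses are heavy-tailed, the system with the smallest tail index is the safest at sufficiently extreme risk levels. It is therefore natural to estimate each index and select the smallest estimate. How the simulation budget should be divided then depends on how fast the probability of false selection (PFS) vanishes.

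Ahn and Kim (2025, Theorem 3) answer this question as follows. Suppose that alternative $i$ receives a fraction $\alpha_i$ of $T$ samples, and that its index is estimated from the roughly $\alpha_iT^\delta$ samples above a high threshold. Their theorem states that

$$
\lim_{T\to\infty}T^{-\delta}\log \mathrm{PFS}=-\mathcal G(\boldsymbol\alpha), \tag{1}
$$

with $\mathcal G$ as in (3) below. This is the central result of their paper: their sequential policy, TIRO, targets the maximizer of $\mathcal G$, and their comparison with standard risk estimators relies on (1). Our contributions are the following.

**An elementary proof.** The original argument obtains a limiting moment generating function from Karamata's representation theorem. It then applies the Gärtner–Ellis theorem in two dimensions and solves the resulting variational problem. We replace these steps by one finite-sample estimate, proved directly in three short steps. Formula (1) follows by substitution, for every $\delta\in(0,1)$ rather than only $\delta\in(1/2,1)$.

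**The role of the thresholds.** Ahn and Kim specify thresholds through their exceedance probabilities, and they suggest choosing them by fixing the number of exceedances. With the number fixed, we prove (1) as written. With deterministic thresholds, we prove (1) for the PFS conditional on the exceedance counts. For the unconditional PFS with deterministic thresholds, (1) is false whenever the best alternative is unique, and we determine the true limit.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the finite-sample estimate and the main theorem. Section 5 gives the correction and its consequences, and Section 6 concludes. Proofs are deferred to the appendices. Appendix A alone is a complete proof of the main theorem.

## 2. Related Literature

The large deviations approach to ranking and selection is due to Glynn and Juneja (2004). From them we take the reduction to pairwise comparisons and the level at which two estimates meet. Our upper bound is the two-sample Chernoff argument, which Kaufmann et al. (2016) give for exponential families.

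The ratio estimator of Goldie and Smith (1987) becomes the estimator of Hill (1975) when its threshold is an order statistic. Cheng (1992) found the large deviations of a single Hill estimator. Gösgens et al. (2026) give a simpler proof using Potter's bounds, Rényi's representation, and Cramér's theorem. Theirs is the closest argument to ours. In particular, our comparison (7) is a version of their Lemma 2 and of the classical device for proving consistency (de Haan and Ferreira 2006, Section 3.2).

Combining their theorem with the argument of Glynn and Juneja would give another route to the order-statistic case of (1). Our proof invokes none of those three tools and needs no passage from marginal to joint large deviations. Its estimate is also uniform in the numbers of exceedances, so one argument covers both kinds of thresholds.

Stupfler (2019) relates random and deterministic thresholds on the central limit scale. On the large deviations scale, a random denominator is known to affect the rate of kernel regression estimators (Mokkadem et al. 2008). Section 5 exhibits the same effect for the PFS.

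## 3. Preliminaries

Let $k\ge2$, $[k]=\{1,\dots,k\}$, and $\mathbb N=\{1,2,\dots\}$. Vectors are in bold, and $|\mathbf n|=\sum_i n_i$. We write $\Delta$ for the probability simplex in $\mathbb R^k$ and $\Delta^\circ$ for its strictly positive elements. Alternative $i$ generates a loss $L_i$ with tail $\bar F_i(x)=\mathsf P(L_i>x)$.

**Assumption 1.** Every $L_i$ is positive and has a density. For some $\beta_i>0$ and every $x>0$, we have $\bar F_i(tx)/\bar F_i(t)\to x^{-1/\beta_i}$ as $t\to\infty$.

Fix $b\in\arg\min_i\beta_i$, $\boldsymbol\alpha\in\Delta^\circ$, and $\delta\in(0,1)$. A static policy draws samples $L_{i,1},\dots,L_{i,N_i}$ from alternative $i$. All samples are independent, and the $N_i$ are deterministic with $\sum_iN_i=T$ and $N_i/T\to\alpha_i$. For a threshold $\gamma_i>0$, the exceedance count and the ratio estimator are

$$
K_i=\sum_{s=1}^{N_i}\mathbf 1\{L_{i,s}>\gamma_i\},\qquad
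\hat\beta_i=\frac1{K_i}\sum_{s:\,L_{i,s}>\gamma_i}\log\frac{L_{i,s}}{\gamma_i}. \tag{2}
$$

False selection is the event $\mathrm{FS}=\{\hat\beta_b\ge\min_{i\ne b}\hat\beta_i\}$, and $\mathrm{PFS}=\mathsf P(\mathrm{FS})$. Any convention may be used when some $K_i=0$. We consider two threshold rules.

- **(T1) Order-statistic thresholds.** Given integers $n_i$ with $n_i/T^\delta\to\alpha_i$, the threshold $\gamma_i$ is the $(n_i+1)$-th largest sample of alternative $i$.
- **(T2) Deterministic thresholds.** The $\gamma_i$ are nonrandom, and $T^{1-\delta}\bar F_i(\gamma_i)\to1$.

Rule (T2) is Assumption 2 of Ahn and Kim. Rule (T1) is the choice they describe immediately after that assumption.

Let $D(\theta\|\beta)=\theta/\beta-1-\log(\theta/\beta)\ge0$. For $\mathbf a\in(0,\infty)^k$, their rate function is

$$
\mathcal G(\mathbf a)=\min_{i\ne b}\big\{a_bD(\theta_i\|\beta_b)+a_iD(\theta_i\|\beta_i)\big\},
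\qquad
\theta_i=\frac{a_b+a_i}{a_b/\beta_b+a_i/\beta_i}\in[\beta_b,\beta_i]. \tag{3}
$$

It is continuous and homogeneous of degree one.

## 4. Decay Rate of the PFS

We first hold the thresholds and counts fixed, and then let the budget grow.

### 4.1. A Finite-Sample Estimate

For $\mathbf n\in\mathbb N^k$ and fixed thresholds $\boldsymbol\gamma$, suppose that each $\hat\beta_i$ is computed from exactly $n_i$ draws from the law of $L_i$ given $L_i>\gamma_i$, with all draws independent. Let $\Phi(\mathbf n,\boldsymbol\gamma)$ be the probability of FS in this experiment.

**Proposition 1.** *Under Assumption 1, for every $\eta>0$ there are constants $\gamma_0$ and $C$ such that*

$$
\big|\log\Phi(\mathbf n,\boldsymbol\gamma)+\mathcal G(\mathbf n)\big|\le\eta|\mathbf n|+C
\qquad\text{for all }\mathbf n\in\mathbb N^k,\ \boldsymbol\gamma\in[\gamma_0,\infty)^k. \tag{4}
$$

The proof compares each $\hat\beta_i$, sample by sample, with a gamma variable. Markov's inequality then gives the upper bound. Integrating two gamma densities over a small square near $(\theta_i,\theta_i)$ gives the lower bound.

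### 4.2. Rate Characterization

Substituting $\mathbf n\approx T^\delta\boldsymbol\alpha$ in (4) gives the main theorem.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Under (T1), $T^{-\delta}\log\mathrm{PFS}\to-\mathcal G(\boldsymbol\alpha)$.*

*(b) Under (T2), $T^{-\delta}\log\mathsf P(\mathrm{FS}\mid K_1,\dots,K_k)\to-\mathcal G(\boldsymbol\alpha)$ almost surely.*

The proof of Ahn and Kim uses cumulant generating functions conditional on which samples exceed their thresholds. The conditional law of the estimators depends only on the counts, so part (b) is the statement that their computation addresses. Their conclusion is written without the conditioning, which matters for the reason given next.

## 5. A Corrected Rate and Its Consequences

### 5.1. Deterministic Thresholds Without Conditioning

Under (T2), a shortage of exceedances has probability $e^{-\Theta(T^\delta)}$. This is the scale of the PFS itself, so it cannot be ignored.

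**Example 1.** Let $k=2$, $\boldsymbol\alpha=(1/2,1/2)$, and $\bar F_i(x)=x^{-1/\beta_i}$ for $x\ge1$, with $\beta_2=9\beta_1$. Then $\mathcal G(\boldsymbol\alpha)=\log(5/3)>1/2$. Under (T2), with $p=\bar F_2(\gamma_2)$,

$$
\mathsf P(K_2=1)=N_2\,p(1-p)^{N_2-1}=e^{-T^\delta(1/2+o(1))}.
$$

Given $K_2=1$, we have $\hat\beta_2\le\beta_1/2$ with probability $1-e^{-1/18}$. Independently, $\hat\beta_1\ge\beta_1/2$ with probability tending to one, by the law of large numbers. Hence $\mathrm{PFS}\ge e^{-T^\delta(1/2+o(1))}$, which contradicts (1).

Averaging (4) over the counts shows that the correct formula replaces each $D$ by $1-e^{-D}$.

**Theorem 2.** *Under Assumption 1 and (T2), $T^{-\delta}\log\mathrm{PFS}\to-\mathcal H(\boldsymbol\alpha)$, where*

$$
\mathcal H(\boldsymbol\alpha)=\min_{i\ne b}\ \min_{\theta\in[\beta_b,\beta_i]}
\Big\{\alpha_b\big(1-e^{-D(\theta\|\beta_b)}\big)+\alpha_i\big(1-e^{-D(\theta\|\beta_i)}\big)\Big\}. \tag{5}
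$$

*If the smallest tail index is unique, then $0<\mathcal H(\boldsymbol\alpha)<\mathcal G(\boldsymbol\alpha)$. Otherwise both rates are zero.*

As a minimum of linear functions, $\mathcal H$ is concave. Finding the best allocation thus remains a concave maximization problem.

### 5.2. Implications for the TIRO Policy

The correction does not affect the advantage of tail-index-based selection asserted in Theorem 2 of Ahn and Kim. Let $\nu=\nu(T)\to\infty$, and consider one of the following risk measures:

- the tail probability $\mathsf P(L_i>\nu)$;
- the expected excess loss $\mathsf E[(h(L_i)-h(\nu))^+]$, where $h(x)\le h(\nu)$ for $x\le\nu$ and $\nu$ large, as their proof also requires;
- the VaR or CVaR at level $1-1/\nu$.

Let $b_\nu$ minimize this measure, and let $\hat\rho_i$ be its value at the empirical distribution of alternative $i$. Put $\mathrm{PFS}_\rho=\mathsf P(\hat\rho_{b_\nu}\ge\min_{i\ne b_\nu}\hat\rho_i)$ and $c=\liminf_T\log\nu/\log T$.

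**Corollary 1.** *Let Assumption 1 hold with a unique smallest tail index, let $\delta>1/2$, and use (T1) or (T2). Then $\mathrm{PFS}\to0$, and:*

*(a) for the tail probability or expected excess loss, $c>\min_{i\ne b}\beta_i$ implies $\mathrm{PFS}_\rho\to1$;*

*(b) for VaR or CVaR, $c>1/2$ implies $\mathrm{PFS}_\rho>\mathrm{PFS}$ for all large $T$.*

The sampling rule of TIRO can also be used with either rate function. After $t$ samples, with sample counts $\mathbf N_t$ and target $\hat{\boldsymbol\alpha}_t\in\Delta$, it splits the next $m$ samples according to

$$
\bar{\boldsymbol\alpha}_t=\arg\min_{\mathbf a\in\Delta}\|(t+m)\hat{\boldsymbol\alpha}_t-\mathbf N_t-m\mathbf a\|_2 .
$$

We allow any rounding that gives no samples to an alternative with $\bar\alpha_{i,t}=0$.

**Proposition 2.** *On every sample path where $\hat{\boldsymbol\alpha}_t\to\boldsymbol\alpha^*$, we have $\mathbf N_t/t\to\boldsymbol\alpha^*$.*

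This is the implication established in the proof of Theorem 4 of Ahn and Kim, and we give a shorter argument for it. They take convergence of the targets from consistency of the estimators, whereas here it is a hypothesis.

## 6. Conclusion

Given the thresholds and exceedance counts, the PFS is $e^{-\mathcal G(\mathbf K)}$ up to the error in (4). Fixing the counts yields the rate of Ahn and Kim, and averaging over them yields the smaller rate $\mathcal H$. Order-statistic thresholds therefore give faster decay, in addition to requiring no knowledge of the loss distributions.

These rates concern static policies. For mean-based selection, Li and Wan (2026) show that tracking a rate-optimal allocation need not deliver its decay rate. Determining the rate attained by TIRO itself is a natural next question.

## Appendix A. Proofs of the Results in Section 4

**Proof of Proposition 1.** Let $\epsilon\in(0,1)$ be small. Both the required smallness and the constants in $O(\cdot)$ depend only on $\beta_1,\dots,\beta_k$.

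*Step 1: Comparison with gamma variables.* Apply Assumption 1 at the single point $x=e^\epsilon$. It gives $\gamma_0$ such that

$$
\frac{\epsilon}{1+\epsilon}\le\beta_j\log\frac{\bar F_j(t)}{\bar F_j(te^\epsilon)}\le\frac{\epsilon}{1-\epsilon}
\qquad\text{for all }t\ge\gamma_0,\ j\in[k].
$$

For $\gamma_j\ge\gamma_0$ and $y\ge0$, put $R_j(y)=\beta_j\log\big(\bar F_j(\gamma_j)/\bar F_j(\gamma_je^y)\big)$. This function is nondecreasing and vanishes at zero, and the display bounds its increments over intervals of length $\epsilon$. Summing $\lfloor y/\epsilon\rfloor$ increments for the lower bound and $\lceil y/\epsilon\rceil$ for the upper bound gives

$$
\frac{y-\epsilon}{1+\epsilon}\le R_j(y)\le\frac{y+\epsilon}{1-\epsilon}. \tag{6}
$$

If $L$ has the law of $L_j$ given $L_j>\gamma_j$, then $\bar F_j(L)/\bar F_j(\gamma_j)$ is uniform on $(0,1)$, because $\bar F_j$ is continuous. Hence $R_j(\log(L/\gamma_j))$ is exactly exponential with mean $\beta_j$. Let $Z_j$ be the average of these exponentials over the $n_j$ draws. The $Z_j$ are independent gamma variables, and averaging (6) gives

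$$
(1-\epsilon)Z_j-\epsilon\le\hat\beta_j\le(1+\epsilon)Z_j+\epsilon. \tag{7}
$$

*Step 2: Upper bound.* Fix $i\ne b$. Let $\theta$ be the value of $\theta_i$ in (3) at $\mathbf a=\mathbf n$, and put $g_i=n_bD(\theta\|\beta_b)+n_iD(\theta\|\beta_i)$. By the definition of $\theta$,

$$
\lambda:=n_b\Big(\frac1{\beta_b}-\frac1\theta\Big)=n_i\Big(\frac1\theta-\frac1{\beta_i}\Big),
\qquad 0\le\lambda\le\frac{\min(n_b,n_i)}{\beta_b}.
$$

Thus the nonlogarithmic terms of $g_i$ cancel, leaving $e^{-g_i}=(\beta_b/\theta)^{-n_b}(\beta_i/\theta)^{-n_i}$. Recall that $\mathsf Ee^{sZ_j}=(1-s\beta_j/n_j)^{-n_j}$ whenever the base is positive. Markov's inequality and (7) give

$$
\mathsf P(\hat\beta_b\ge\hat\beta_i)\le\mathsf Ee^{\lambda(\hat\beta_b-\hat\beta_i)}
\le e^{2\epsilon\lambda}\Big(1-(1+\epsilon)\frac{\lambda\beta_b}{n_b}\Big)^{-n_b}\Big(1+(1-\epsilon)\frac{\lambda\beta_i}{n_i}\Big)^{-n_i}.
$$

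The two bases equal $\beta_b/\theta+O(\epsilon)$ and $\beta_i/\theta+O(\epsilon)$. They are bounded away from zero because $\theta\in[\beta_b,\beta_i]$. Therefore

$$
\mathsf P(\hat\beta_b\ge\hat\beta_i)\le e^{-g_i+O(\epsilon)|\mathbf n|}. \tag{8}
$$

*Step 3: Lower bound.* The density of $Z_j$ is proportional to $z^{n_j-1}e^{-n_jz/\beta_j}$, so it can be written as $c_jz^{-1}e^{-n_jD(z\|\beta_j)}$. Since $D\ge0$ and $n_j\ge1$,

$$
\frac1{c_j}\le\int_0^\infty z^{-1}e^{-D(z\|\beta_j)}\,dz=\int_0^\infty\beta_j^{-1}e^{1-z/\beta_j}\,dz=e .
$$

Put $z_+=(\theta+\epsilon)/(1-\epsilon)$ and $z_-=(\theta-\epsilon)/(1+\epsilon)$. If $Z_b\in[z_+,z_++\epsilon]$ and $Z_i\in[z_--\epsilon,z_-]$, then (7) gives $\hat\beta_b\ge\theta\ge\hat\beta_i$. On both intervals $z=\theta+O(\epsilon)$, so $0<z\le2\beta_i$ and $D(z\|\beta_j)=D(\theta\|\beta_j)+O(\epsilon)$. Integrating the two densities yields

$$
\mathsf P(\hat\beta_b\ge\hat\beta_i)\ge\Big(\frac{\epsilon}{2e\beta_i}\Big)^2e^{-g_i-O(\epsilon)|\mathbf n|}. \tag{9}
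$$

Finally, $\Phi(\mathbf n,\boldsymbol\gamma)$ lies between $\max_{i\ne b}\mathsf P(\hat\beta_b\ge\hat\beta_i)$ and $k$ times this maximum, while $\min_{i\ne b}g_i=\mathcal G(\mathbf n)$. Choosing $\epsilon$ so that the $O(\epsilon)$ terms in (8) and (9) are at most $\eta$ proves (4). ∎

**Proof of Theorem 1.** Fix $\eta>0$, and take $\gamma_0$ and $C$ from Proposition 1. Whenever $\mathbf n/T^\delta\to\boldsymbol\alpha$, homogeneity and continuity give

$$
\mathcal G(\mathbf n)/T^\delta\to\mathcal G(\boldsymbol\alpha),\qquad(\eta|\mathbf n|+C)/T^\delta\to\eta. \tag{10}
$$

(a) Ties among samples have probability zero. For each $i$, condition on the value of $\gamma_i$, on which sample attains it, and on which $n_i$ samples exceed it. This restricts each of those $n_i$ samples separately to $(\gamma_i,\infty)$, so they are independent with the law of $L_i$ conditioned on that interval. Hence $\mathrm{PFS}=\mathsf E\,\Phi(\mathbf n,\boldsymbol\gamma)$.

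Let $B_i$ count the samples of alternative $i$ above $\gamma_0$. Since $n_i=o(T)$, Markov's inequality gives some $\kappa>0$ such that, for all large $T$,

$$
\mathsf P(\gamma_i<\gamma_0)\le\mathsf P(B_i\le n_i)\le2^{n_i}\mathsf E2^{-B_i}=2^{n_i}\big(1-\bar F_i(\gamma_0)/2\big)^{N_i}\le e^{-\kappa T}.
$$

By (4), for all large $T$,

$$
\tfrac12e^{-\mathcal G(\mathbf n)-\eta|\mathbf n|-C}\le\mathrm{PFS}\le e^{-\mathcal G(\mathbf n)+\eta|\mathbf n|+C}+ke^{-\kappa T}.
$$

The last term is negligible because $\delta<1$. Apply (10) and let $\eta\downarrow0$.

(b) The count $K_i$ is binomial with mean $\mu\sim\alpha_iT^\delta$, so $\mathsf Ez^{K_i}\le e^{\mu(z-1)}$ for $z>0$. By Markov's inequality, $e^{-\mu(z\log z-z+1)}$ bounds $\mathsf P(K_i\ge z\mu)$ when $z>1$ and $\mathsf P(K_i\le z\mu)$ when $z<1$. These bounds are summable in $T$, so the Borel–Cantelli lemma gives $\mathbf K/T^\delta\to\boldsymbol\alpha$ almost surely.

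Conditioning on which samples exceed their thresholds shows that $\mathsf P(\mathrm{FS}\mid\mathbf K)=\Phi(\mathbf K,\boldsymbol\gamma)$ whenever $\mathbf K\in\mathbb N^k$. Also, (T2) forces $\gamma_i\to\infty$. Apply (4) and (10) with $\mathbf n=\mathbf K$, and let $\eta\downarrow0$. ∎

## Appendix B. Proofs of the Results in Section 5

**Proof of Theorem 2.** Let $\mathbf e_j$ denote the unit vectors, and define

$$
V=\big\{D(\theta\|\beta_b)\mathbf e_b+D(\theta\|\beta_i)\mathbf e_i:\ i\ne b,\ \theta\in[\beta_b,\beta_i]\big\},
\qquad \psi(\mathbf w)=\sum_j\alpha_j(1-e^{-w_j}).
$$

The set $V$ is compact. The map $\theta\mapsto a_bD(\theta\|\beta_b)+a_iD(\theta\|\beta_i)$ has derivative $(a_b+a_i)(1/\theta_i-1/\theta)$, so it is minimized at $\theta_i$. Thus

$$
\mathcal G(\mathbf a)=\min_{\mathbf v\in V}\mathbf v\cdot\mathbf a,\qquad\mathcal H(\boldsymbol\alpha)=\min_{\mathbf v\in V}\psi(\mathbf v). \tag{11}
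$$

With $p_j=\bar F_j(\gamma_j)$, the binomial theorem gives

$$
M(\mathbf w):=\sum_{\mathbf n\in\mathbb N^k}\mathsf P(\mathbf K=\mathbf n)e^{-\mathbf w\cdot\mathbf n}
=\prod_j\Big[(1-p_j+p_je^{-w_j})^{N_j}-(1-p_j)^{N_j}\Big].
$$

Here $p_j\to0$ and $N_jp_j\sim\alpha_jT^\delta$. The first term in each bracket is therefore $\exp\{-T^\delta(\alpha_j(1-e^{-w_j})+o(1))\}$, and the ratio of the second term to the first is $\exp\{-T^\delta(\alpha_je^{-w_j}+o(1))\}$. Both estimates are uniform for bounded $\mathbf w$. Hence $T^{-\delta}\log M(\mathbf w)\to-\psi(\mathbf w)$ uniformly on bounded sets.

Let

$$
P_+=\mathsf P(\mathrm{FS},\ \mathbf K\in\mathbb N^k)=\sum_{\mathbf n\in\mathbb N^k}\mathsf P(\mathbf K=\mathbf n)\Phi(\mathbf n,\boldsymbol\gamma).
$$

For large $T$, (4) and (11) imply

$$
e^{-C}\max_{\mathbf v\in V}M(\mathbf v+\eta\mathbf 1)\le P_+\le e^CT^k\max_{\mathbf v\in V}M(\mathbf v-\eta\mathbf 1).
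$$

The lower bound uses $\mathcal G(\mathbf n)\le\mathbf v\cdot\mathbf n$. For the upper bound, the sum has at most $T^k$ nonzero terms, and each is at most $e^CM(\mathbf v-\eta\mathbf 1)$ for the $\mathbf v$ that attains $\mathcal G(\mathbf n)$. Letting $T\to\infty$ and then $\eta\downarrow0$ gives $T^{-\delta}\log P_+\to-\mathcal H(\boldsymbol\alpha)$.

Empty counts contribute

$$
0\le\mathrm{PFS}-P_+\le\sum_j(1-p_j)^{N_j}=e^{-T^\delta(\min_j\alpha_j+o(1))}.
$$

Taking $\theta=\beta_b$ and $\theta=\beta_i$ in (5) shows that $\mathcal H(\boldsymbol\alpha)<\min_j\alpha_j$. This contribution is therefore negligible, and the limit follows.

If the smallest index is unique, then $\mathbf 0\notin V$. Hence $0<\psi(\mathbf v)<\mathbf v\cdot\boldsymbol\alpha$ on the compact set $V$, and (11) gives $0<\mathcal H(\boldsymbol\alpha)<\mathcal G(\boldsymbol\alpha)$. Otherwise $\mathbf 0\in V$, and both minima vanish. ∎

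**Proof of Corollary 1.** Theorems 1 and 2 give $\mathrm{PFS}=e^{-\Theta(T^\delta)}$. Taking $\gamma_j=\gamma_0$ in (6), then $y\to\infty$ and $\epsilon\downarrow0$, shows that $\bar F_j(x)=x^{-1/\beta_j+o(1)}$. For $a>\beta_j$, the probability that some sample of alternative $j$ exceeds $T^a$ is thus at most $T\bar F_j(T^a)\to0$.

(a) At least two alternatives have $\beta_j<c$. With probability tending to one, neither has a sample above $\nu$, so both estimates are zero. At least one of the two differs from $b_\nu$, and $\hat\rho_{b_\nu}\ge0$, so false selection occurs.

(b) Fix $a>\max_j\beta_j$ and put $r=\lfloor N_{b_\nu}/\nu\rfloor+1=O(\sqrt T)$. Suppose that the first $r$ samples of $b_\nu$ exceed $T^a$ and that no sample of another alternative does. Then the empirical VaR of $b_\nu$ exceeds $T^a$. Empirical CVaR lies between empirical VaR and the sample maximum, so false selection occurs for either measure. Consequently,

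$$
\mathrm{PFS}_\rho\ge(1-o(1))\bar F_{b_\nu}(T^a)^r\ge e^{-O(\sqrt T\log T)}.
$$

This eventually exceeds PFS because $\delta>1/2$. ∎

**Proof of Proposition 2.** As is usual for tracking rules (see Garivier and Kaufmann 2016), it suffices to rule out oversampling. The coordinates of $\mathbf r=(t+m)\hat{\boldsymbol\alpha}_t-\mathbf N_t-m\bar{\boldsymbol\alpha}_t$ sum to zero. If $\bar\alpha_{i,t}>0$, then $r_i\ge0$. Otherwise some $r_j$ would be positive, and moving a little weight from $i$ to $j$ would reduce $\|\mathbf r\|_2$. So alternative $i$ is sampled only when $N_{i,t}\le(t+m)\hat\alpha_{i,t}$.

Given $\epsilon>0$, choose a stage $t_1$ from which $\hat\alpha_{i,t}\le\alpha_i^*+\epsilon$. By induction,

$$
N_{i,t}\le\max\{N_{i,t_1},\ t(\alpha_i^*+\epsilon)+m\}
$$

at all later stages. Hence $\limsup_tN_{i,t}/t\le\alpha_i^*$ for every $i$. Since $\mathbf N_t/t$ and $\boldsymbol\alpha^*$ both sum to one, convergence follows. ∎
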